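# Quadratic exponents in the extension complexity of mixed-integer bilinear covering systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rahman and Mahajan gave an extended formulation with $O(nu)$ inequalities for the convex hull of one mixed-integer bilinear covering constraint with $n$ terms and integer variables bounded by $u$. We study $m$ such constraints that share their continuous variables. Enumeration gives a formulation of size $n(u+1)^{m^2+O(m)}$. We prove three lower bounds for exact formulations, each for every $u\ge1$ and every $m$ above an absolute constant. With $n=m$, unit demands and all bounds equal to $u$, linear formulations need size $(u+1)^{m^{2-o(1)}}$, uniformly in $u$. For the same set, linear and semidefinite formulations need size $2^{\Omega(m^2)}$, so the exponent has order exactly $m^2$ when $u$ is fixed. With $n\le(u+1)^m$ and suitably chosen demands and bounds, they need size $(u+1)^{\Omega(m^2)}$. The first bound uses only classical results. The other two use a recent rank bound of Pelleriti and Pokutta.

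## 1 Introduction

We study a system of $m$ mixed-integer bilinear covering constraints,
$$
S(d,U)=\Big\{(x,y)\in\mathbb Z_+^{n\times m}\times\mathbb R^n_+ :\ \sum_{i=1}^n x_{ij}y_i\ge d_j\ \ (j=1,\dots,m),\ \ x\le U\Big\},
$$
where $d>0$ and the entries $u_{ij}$ of $U$ are integers between $1$ and $u$. When every $d_j$ is $1$ and every $u_{ij}$ is $u$, we write $S^u_{m,n}$. These are the demand constraints of the trim-loss problem (Harjunkoski et al. [14]). There, $y_i$ is the usage of cutting pattern $i$, and $x_{ij}$ counts the pieces of type $j$ in that pattern. We call $i$ a *pattern* and constraint $j$ a *row*.

A single row is well understood. Tawarmalani et al. [21] found its convex hull when $x$ is unbounded. Rahman and Mahajan [18] found the hull with bounds, together with an extended formulation of size $O(nu)$. Dey et al. [7] and Gu et al. [13] convexify, or derive cuts from, more general bilinear constraints, again one at a time. Rahman and Mahajan propose the joint treatment of several rows as future work.

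Treating rows jointly does strengthen the relaxation. For example, in the space of $S^1_{3,3}$ take the point with $y=(\frac12,\frac12,\frac12)$, $x_{jj}=0$, and $x_{ij}=\frac12$ for $i\ne j$. For each row separately, it is the midpoint of two feasible points. It also satisfies the valid inequalities $x_{jj}\ge0$ and $\sum_i x_{ij}\ge1$ with equality. At a point of $S^1_{3,3}$ with these equalities, each row is served by one pattern and no pattern serves all three rows, so $\sum_i y_i\ge2$. The point therefore lies outside the joint hull.

The crudest way to obtain the joint hull is to list every value of $x$ and take the union of the resulting polyhedra. For one row, Rahman and Mahajan use this list only to prove polyhedrality, and their formulation is exponentially shorter. For $n=m$ the list has up to $(u+1)^{m^2}$ members. We ask whether a comparable saving is possible, for instance a size of $n^{O(m)}(u+1)^{O(m)}$, the $m$-th power of the size for one row.

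We know of no earlier lower bound for this hull. The closest results concern other polytopes. Göös et al. [11] proved the bound $2^{\Omega(N/\log N)}$ for stable set polytopes of bounded-degree graphs on $N$ vertices. Pelleriti and Pokutta [16] improved it to $2^{\Omega(N)}$, also for semidefinite formulations. Spending a row on each vertex and edge of such a graph gives an exponent that is only linear in $m$ and does not grow with $u$. In fixed dimension, the bounds of Fiorini et al. [9] and Kwan et al. [15] rest on counting or genericity, so they do not apply to a prescribed set such as $S^u_{m,m}$.

We show that no comparable saving exists. Write $\operatorname{xc}$ and $\operatorname{sxc}$ for the least size of a linear and of a semidefinite extended formulation of the convex hull of a set. Theorem 3 gives the upper bound $\operatorname{xc}(S(d,U))\le n(u+1)^{m^2+O(m)}$. Our main result, Theorem 6, is
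$$
\operatorname{xc}(S^u_{m,m})\ \ge\ (u+1)^{m^2\exp(-C\sqrt{\ln m})}\qquad\text{for all }u\ge1\text{ and }m\ge m_0 .
$$
In the same range we prove $\operatorname{sxc}(S^u_{m,m})\ge2^{cm^2}$ (Theorem 4). We also construct sets with $n\le(u+1)^m$ and $\operatorname{sxc}(S(d,U))\ge(u+1)^{cm^2}$ (Theorem 5). These two theorems rely on a result from the preprint [16], and Theorem 6 does not.

For the main result, we show that a face of the hull can perform matrix multiplication. We then use a few matrix products to multiply two integers with $m^{2-o(1)}$ digits in base $u+1$. This yields a five-dimensional projection whose extension complexity can be bounded directly.

Throughout, $B=u+1$ and $[k]=\{0,\dots,k-1\}$. We write $y(I)=\sum_{i\in I}y_i$, and $X\circ Y$ for the entrywise product of two matrices. The symbols $c,C,m_0$ denote positive absolute constants, which may differ between statements. Neither they nor the constants in $O(\cdot)$ depend on $u$.

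## 2 Lower Bounds via Faces and Factorizations

For a set $Z$, let $\operatorname{xc}(Z)$ be the least number of inequalities in a linear system whose solution set maps affinely onto $\operatorname{conv}(Z)$. Equations and variables are not counted, and real coefficients are allowed. Define $\operatorname{sxc}(Z)$ in the same way, as the least order of a linear matrix inequality. Then $\operatorname{sxc}(Z)\le\operatorname{xc}(Z)$.

**Definition 1.** Let $\psi$ be an affine function that is nonnegative on $Z$. To *tighten* $\psi\ge0$ is to replace $Z$ by $\{z\in Z:\psi(z)=0\}$. We write $Z'\preceq Z$ if $Z'$ is an affine image of a set obtained from $Z$ by finitely many successive tightenings.

A tightening intersects the convex hull with $\{\psi=0\}$, so it adds only an equation to a formulation. Hence $Z'\preceq Z$ implies
$$\operatorname{xc}(Z')\le\operatorname{xc}(Z)\quad\text{and}\quad \operatorname{sxc}(Z')\le\operatorname{sxc}(Z).$$
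The relation $\preceq$ is transitive, because tightenings pull back along affine maps.

The psd rank of a matrix $M$ is the least order of positive semidefinite matrices $P_a,P'_b$ with $M_{ab}=\operatorname{tr}(P_aP'_b)$.

**Theorem 1** (Yannakakis [22], Gouveia et al. [12]). *Let $Z$ be finite, and let $\psi_\omega$, $\omega\in\Omega$, be affine functions that are nonnegative on $Z$.*

*(i) With $r=\operatorname{xc}(Z)+1$, there are nonnegative functions $f_l,g_l$ such that $\psi_\omega(z)=\sum_{l=1}^r f_l(z)g_l(\omega)$ on $Z\times\Omega$.*

*(ii) If $\Omega$ is finite, the matrix $(\psi_\omega(z))$ has psd rank at most $\operatorname{sxc}(Z)+1$.*

In (i), the $f_l$ are the constant $1$ and the slacks of the formulation at a chosen preimage of $z$. The $g_l$ are Farkas multipliers, so $\Omega$ may be infinite.

A subset of $\{0,1\}^N$ is *$t$-wise uniform* if any $t$ coordinates of a uniformly random element are jointly uniform. Let $d_H$ denote Hamming distance.

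**Theorem 2** (Pelleriti and Pokutta [16, Example 1.2 and Corollary 3.6]). *There are absolute constants $c_1,c_2>0$ with the following property. Let $t\ge1$ be an integer and $0<\eta\le1$. Let $V,V'\subseteq\{0,1\}^N$ be $2t$-wise uniform, with $d_H(v,v')\ge\eta N$ for all $v\in V$ and $v'\in V'$. Then the psd rank $r$ of the matrix $\big(d_H(v,v')/N-\eta\big)$ satisfies*
$$c_2r^2\ge\eta\exp(c_1t\eta^{3/2}).$$

## 3 An Extended Formulation of $\operatorname{conv}(S(d,U))$

We begin with the upper bound. For $m=1$ it has the same order as the bound in [18].

**Theorem 3.** *For all $d$ and $U$ as above, $\operatorname{xc}(S(d,U))\le 6mn\,4^m(u+1)^{m^2}$.*

*Proof.* Write $S=S(d,U)$ and $\mu=\min\{m,n\}$. Choose a matrix $\xi\in\{0,\dots,u\}^{\mu\times m}$ and a vertex $\eta$ of
$$\Big\{\eta\in\mathbb R_+^\mu:\sum_l\xi_{lj}\eta_l\ge d_j\text{ for all }j\Big\}.$$
There are at most $4^m(u+1)^{m^2}$ such pairs. Let $P_{\xi,\eta}$ consist of the points $(x,y)$ for which some $\lambda\in\mathbb R_+^{\mu\times n}$ satisfies
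$$
\sum_i\lambda_{li}=1,\qquad \sum_l\lambda_{li}\le1,\qquad y_i=\sum_l\lambda_{li}\eta_l,\qquad \sum_l\lambda_{li}\xi_{lj}\le x_{ij}\le u_{ij},
$$
with $\lambda_{li}=0$ whenever $\xi_{lj}>u_{ij}$ for some $j$. This is a bounded system with at most $4mn$ inequalities.

The matrix $\lambda$ is a convex combination of integral assignments, and each assignment gives a point of $S$. So the point with $x$ at its lower bound belongs to $\operatorname{conv}(S)$. Replacing a coordinate $x_{ij}$ by $u_{ij}$ is an affine map that sends $S$ into itself. By convexity, coordinates of $x$ can therefore be raised to any value up to their bounds within $\operatorname{conv}(S)$. Thus $P_{\xi,\eta}\subseteq\operatorname{conv}(S)$.

Conversely, for fixed $x$ the feasible $y$, if any, form a polyhedron with recession cone $\mathbb R^n_+$. Each of its vertices has at most $\mu$ nonzero coordinates and gives a point of some $P_{\xi,\eta}$. Hence
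$$\operatorname{conv}(S)=\operatorname{conv}\Big(\bigcup P_{\xi,\eta}\Big)+\big(\{0\}\times\mathbb R^n_+\big).$$
The disjunctive formulation of Balas [1] uses at most $4mn+1$ inequalities for each nonempty polytope. The cone needs $n$ more. ∎

## 4 On The Faces of $\operatorname{conv}(S^u_{m,n})$

We store many digits in each continuous variable. Packing constraints into digits is familiar from knapsack reductions (see Pokutta and Van Vyve [17]). Here no large coefficients are supplied, each integer variable occurs in only one row, and a bilinear row cannot be tightened directly. The construction below deals with these three restrictions.

### 4.1 Systems of Words

Fix $T\ge1$ and put $Q=B^T$. A *word* is an integer $w\in[Q]$. Its base-$B$ digits are $w[t]$, $t\in[T]$.

**Definition 2.** A *word system* has unknown words $w_1,w_2,\dots$ and constraints of four kinds:

- **W1:** $w_a[t]=0$.
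- **W2:** $w_a=\sum_{t\in I}B^t$, for a given $I\subseteq[T]$.
- **W3:** $w_a+w_b=w_c$.
- **W4:** $\sum_{t\in[T]}w_a[t]\,w_{\beta(t)}=w_c$, for a given list of indices $\beta$, called a *table*.

Its *size* is the number of unknowns, plus the number of constraints W2–W4, plus $T(1+\tau)$, where $\tau$ is the number of distinct tables.

**Proposition 1.** *Let $Z$ be the set of digit vectors of the solutions of a word system of size $\sigma$. If $m,n\ge C\sigma$, then $Z\preceq S^u_{m,n}$.*

*Proof.* Put $\Lambda=Q^2$ and $D=Q^4$. After multiplying $y$ by $uD$, the rows read $\sum_i(x_{ij}/u)y_i\ge D$. Each $x_{ij}$ may be tightened to $0$, tightened to $u$, or left free. So we can give a row any form
$$
\frac1u\sum_{i\in K}x_iy_i+y(I)\ge D,
$$
where $K$ and $I$ are disjoint and the $x_i\in\{0,\dots,u\}$ belong to this row alone. All these tightenings are made first. The remaining ones are made in the order described, and each is justified by rows and tightenings described before it.

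Take a new variable $y_0$, tighten a row $y(J)+y_0\ge D$, and include $y_0$ in a second row. At the cost of two rows and one pattern, this imposes
$$
\frac1u\sum_{i\in K}x_iy_i+y(I)\ \ge\ y(J), \tag{1}
$$
together with the side condition $y(J)\le D$. If the $y_i$ with $i\in K$ have already been fixed to constants, then (1) is linear and can be tightened. In particular, we can impose $y(I)=y(J)$. This also lets us copy a variable when a sum needs it twice.

*Step 1: constants.* One tightened row fixes a variable at $D=B^{4T}$. Suppose that some variable is fixed at $B^{t+1}$. Take new variables $y',y''$ and impose
$$y'=y'',\qquad \frac xu\,y'+y''\ge B^{t+1}.$$
Then $y'\ge\varphi(x)$, where $\varphi(x)=uB^{t+1}/(u+x)$ is strictly convex. The tangent inequality $y'\ge\varphi(1)+\varphi'(1)(x-1)$ is therefore valid, and tightening it forces $x=1$ and $y'=uB^t$. A further equation gives a variable equal to $B^{t+1}-uB^t=B^t$.

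In this way we obtain $B^t$ and $uB^t$ for all $t\in[4T]$. Using sums and the identity $u^2B^t=uB^{t+1}-uB^t$, we then obtain variables fixed at
$$u\lambda B^t\qquad\text{for } t\in[T]\text{ and }\lambda\in\{1,\,u,\,\Lambda,\,1+\Lambda,\,u+\Lambda\}.$$

*Step 2: words.* For each of these five values of $\lambda$, a tightened copy of (1) can impose $y(J)=\lambda\sum_{t\in[T]}x_tB^t$. This says that $y(J)\in\lambda[Q]$. For each unknown word take three variables $p,p',p''$ and impose
$$
p\in[Q],\quad p'\in u[Q],\quad p''\in\Lambda[Q],\quad p+p''\in(1+\Lambda)[Q],\quad p'+p''\in(u+\Lambda)[Q].
$$
Write $(p,p',p'')=(w,uw',\Lambda w'')$. The last two conditions give words $v,v'$ with
$$w-v=\Lambda(v-w''),\qquad u(w'-v')=\Lambda(v'-w'').$$
Both left sides are smaller than $\Lambda$ in absolute value, so $w=w'=w''$.

Thus each unknown word $w$ is represented by variables equal to $w$, $uw$ and $\Lambda w$. Its digits are the $x$-variables of the first condition. We impose W1 by tightening such a variable to zero, and W2 and W3 by equations.

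*Step 3: constraints W4.* For each table $\beta$ and each $t\in[T]$, use equations to define the nonnegative variables
$$z_t^\pm=u\Lambda B^t\pm uw_{\beta(t)}.$$
They are shared by all constraints with this table. For each such constraint, use (1) to impose
$$
\frac1u\sum_tx_tz_t^+\ge\Lambda w_a+w_c,\qquad \frac1u\sum_tx'_tz_t^-+w_c\ge\Lambda w_a .
$$
With $v=\sum_tx_tB^t$ and $v'=\sum_tx'_tB^t$, these inequalities read
$$
\Lambda(v-w_a)\ge w_c-\sum_tx_tw_{\beta(t)},\qquad \Lambda(v'-w_a)\ge\sum_tx'_tw_{\beta(t)}-w_c. \tag{2}
$$
Since $uT<B^T=Q$, both right sides exceed $-\Lambda$. By integrality, the *linear* inequalities $v\ge w_a$ and $v'\ge w_a$ are valid. Tightening them gives $x_t=x'_t=w_a[t]$. The two inequalities (2) are then together equivalent to W4.

Every remaining point thus encodes a solution of the word system. Conversely, given a solution, the values specified above satisfy all rows and tightenings. The side conditions hold because each $y(J)$ is either at most $B^{t+1}\le D$, in the first part of Step 1, or at most $2Q^3\le D$.

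We have used $O(\sigma)$ rows and patterns. Surplus rows are made copies of the first row of Step 1, and the variables of surplus patterns are tightened to zero. Projecting onto the digits gives $Z$. ∎

### 4.2 Systems of Matrices

**Definition 3.** A *matrix system* of order $k$ and height $h$ has unknown $k\times k$ matrices, indexed by $[k]\times[k]$, with entries in $[B^h]$. Its constraints are of four kinds:

- **M1:** $X_{ij}=0$.
- **M2:** $X$ equals a given $0/1$ matrix.
- **M3:** $X+Y=Z$.
- **M4:** $XY=Z$.

If $k>B^h$, we allow M4 only when M2 prescribes $X$ with at most one $1$ per row, or $Y$ with at most one $1$ per column. The *length* of the system is the number of unknown matrices plus the number of constraints M2–M4.

**Proposition 2.** *Let $\mathcal Z$ be the solution set of a matrix system of order $k$, height $h$ and length $\ell$. If $m,n\ge C\ell hk$, then $\mathcal Z\preceq S^u_{m,n}$.*

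*Proof.* Take $T=3hk$ and store row $i$ of $X$ in the word
$$\langle X\rangle_i=\sum_{j\in[k]}X_{ij}B^{3hj}.$$
Use W1 to clear the digits in positions $3hj+s$ with $h\le s<3h$. The entries of $X$ are linear functions of the other digits. Constraints M1, M2 and M3 translate row by row into W1, W2 and W3. The translation of M3 is exact because the entries of $X+Y$ are less than $B^{3h}$.

For M4, first create the constant words $0$ and $B^t$, $t\in[T]$. The table listing $B,B^2,\dots,B^{T-1},0$ multiplies any word with leading digit zero by $B$. With it we form the $hk$ words $B^s\langle Y\rangle_j$, for $s\in[h]$ and $j\in[k]$.

Place $B^s\langle Y\rangle_j$ in position $3hj+s$ of a new table, and the zero word in the other positions. Applied to $\langle X\rangle_i$, this table gives
$$
\sum_jX_{ij}\langle Y\rangle_j=\sum_l(XY)_{il}B^{3hl}.
$$
The restriction on M4 ensures that $(XY)_{il}<B^{3h}$. Equating this sum with $\langle Z\rangle_i$ for every $i$ is therefore equivalent to $XY=Z$.

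All $k$ rows of a product use the same table, so the word system has size $O(\ell hk)$. Now apply Proposition 1. ∎

## 5 The Lower Bounds from Product Codes

Theorem 2 needs a code with a high degree of uniformity, and Proposition 2 needs one described by few matrix operations. The dual of the tensor product of two low-density parity-check codes meets both requirements.

### 5.1 The Code

The following standard argument gives a sparse code of the kind introduced by Gallager [10]. Put $\delta=400^{-2}$.

**Proposition 3.** *Let $k\ge48$ and $q=\lfloor k/12\rfloor$. There are maps $\pi_1,\pi_2,\pi_3:[k]\to[q]$ with the following property. Let $A_k$ be the $k\times3q$ matrix over $\mathbb F_2$ whose row $j$ has ones exactly in the columns $(a,\pi_a(j))$, $a=1,2,3$. Then no nonempty set of at most $\delta k$ rows of $A_k$ sums to zero.*

*Proof.* Choose all values of the maps independently and uniformly. If $s$ given rows sum to zero, then for each $a$ they can be paired so that paired rows have the same value of $\pi_a$. There are at most $s^{s/2}$ pairings, so this has probability at most $(s/q)^{3s/2}$. Since $q\ge k/16$, the probability of failure is at most
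$$
\sum_{1\le s\le\delta k}\Big(\frac{ek}s\Big)^s\Big(\frac{16s}k\Big)^{3s/2}\le\sum_{s\ge1}(64e\sqrt\delta)^s<1.\qquad∎
$$

For $b,k\ge48$, let $\mathcal C(b,k)$ be the set of $b\times k$ matrices over $\mathbb F_2$ of the form $A_bX+YA_k^{\mathsf T}$. We regard it as a subset of $\{0,1\}^{bk}$.

**Proposition 4.** *If $b$ and $k$ are sufficiently large, then $\operatorname{sxc}(\mathcal C(b,k))\ge2^{cbk}$.*

*Proof.* Write $\mathcal C=\mathcal C(b,k)$ and $N=bk$. A matrix $W$ in the dual code satisfies $A_b^{\mathsf T}W=0$ and $WA_k=0$. If $W\neq0$, then some column has more than $\delta b$ nonzero entries. Each of the corresponding rows has more than $\delta k$ nonzero entries. So the dual distance exceeds $\delta^2N$. It follows that $\mathcal C$ and its cosets are $2t$-wise uniform for $t=\lfloor\delta^2N/2\rfloor$.

The dimension of $\mathcal C$ is at most $N/2$, and a Hamming ball of radius $N/10$ has at most $2^{0.47N}$ points. Hence some coset $V$ has distance at least $N/10$ from $\mathcal C$. For $v\in V$, the function $z\mapsto d_H(v,z)/N-1/10$ on $\{0,1\}^N$ is affine, and it is nonnegative on $\mathcal C$. Theorems 1(ii) and 2 now give the claim. ∎

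### 5.2 Unit Demands and Equal Bounds

**Theorem 4.** *For all $u\ge1$ and $n\ge m\ge m_0$, we have $\operatorname{sxc}(S^u_{m,n})\ge2^{cm^2}$.*

*Proof.* Let $\Pi_a$ be the $k\times k$ matrix whose row $j$ has a single $1$, in column $\pi_a(j)$. Consider the equation
$$
\sum_{a=1}^3\Pi_aX_a+\sum_{a=1}^3Y_a\Pi_a^{\mathsf T}=Z+V+V .
$$
Force each of $X_a,Y_a,Z$ to be binary by requiring that its sum with a further unknown be the all-ones matrix. Introduce unknowns for the products and partial sums. The entries needed are at most $6$, so this is a matrix system of height $3$ and constant length. Its products obey the restriction in Definition 3.

The matrix $Z$ ranges exactly over $\mathcal C(k,k)$. By Proposition 2, $\mathcal C(k,k)\preceq S^u_{m,n}$ for $k=\lfloor m/C\rfloor$. Proposition 4 completes the proof. ∎

**Corollary 1.** *For every fixed $u\ge1$, both $\operatorname{xc}(S^u_{m,m})$ and $\operatorname{sxc}(S^u_{m,m})$ are $2^{\Theta(m^2)}$, where the constant in the upper bound depends on $u$.*

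*Proof.* Combine Theorems 3 and 4. ∎

### 5.3 Many Patterns

Theorem 4 uses only one bit of each matrix entry. With more patterns, the choice of a pattern can expose all the bits of its digits.

**Theorem 5.** *For all $u\ge1$ and $m\ge m_0$, there is a set $S(d,U)$ with $m$ rows, $n\le(u+1)^m$ patterns and all bounds at most $u$, such that $\operatorname{sxc}(S(d,U))\ge(u+1)^{cm^2}$.*

*Proof.* Let $k=\lfloor m/6\rfloor$ and $b=\lfloor k\log_2B\rfloor$. Let $\pi_1,\pi_2,\pi_3$ be the maps defining $A_k$, and fix an injection $\iota:\mathbb F_2^b\to\{0,\dots,u\}^k$. A *label* is a tuple $\sigma=(\sigma_0,\dots,\sigma_3)$ of vectors in $\mathbb F_2^b$, with $\sigma_0$ in the column space of $A_b$.

Since we choose $U$, we can fix any $x$-variable at any value in $\{0,\dots,u\}$ by tightening one of its bounds. All $x$-variables not mentioned below are fixed at zero.

For each $j\in[k]$ and each label $\sigma$, take a pattern with variable $y_{j\sigma}$. For each $j$ take the two rows
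$$
\sum_\sigma y_{j\sigma}\ge B^j,\qquad\sum_\sigma x_{j\sigma}y_{j\sigma}\ge B^j,
$$
where the $x_{j\sigma}$ are binary. Tighten the first row and the valid inequality $\sum_\sigma x_{j\sigma}\ge1$. Then $y_{j\sigma}=B^j$ for one label $\sigma=\sigma(j)$, and $y_{j\sigma}=0$ for the others.

For $a\in\{1,2,3\}$ and each $l$ in the image of $\pi_a$, use one tightened row to fix a new variable at
$$y'_{al}=\sum_{j:\,\pi_a(j)=l}B^j.$$
For each $a\in\{1,2,3\}$ and $t\in[k]$, take the row
$$
\sum_{j,\sigma}\iota(\sigma_a)_t\,y_{j\sigma}+\sum_lx'_{atl}\,y'_{al}\ge B^k-1,
$$
where $x'_{atl}\in\{0,\dots,u\}$ is free. This row is now linear, and tightening it gives
$$
\sum_{j\in[k]}\Big(\iota(\sigma(j)_a)_t+x'_{a,t,\pi_a(j)}-u\Big)B^j=0 .
$$
The coefficients are integers of absolute value less than $B$, so they all vanish. These equations are therefore solvable exactly when, for each $a\in\{1,2,3\}$, the vector $\sigma(j)_a$ depends only on $\pi_a(j)$.

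Let $Z$ be the binary matrix whose column $j$ is $\sigma(j)_0+\dots+\sigma(j)_3$ modulo $2$. It ranges exactly over $\mathcal C(b,k)$. It is a linear function of $y$, because $y_{j\sigma}/B^j$ is the indicator of $\sigma(j)=\sigma$.

We have used at most $2k+k/4+3k\le m$ rows, and we pad with copies of the first row. The number of patterns is at most $kB^{4k}+k\le B^m$. Thus $\mathcal C(b,k)\preceq S(d,U)$. Since $bk\ge\frac12k^2\log_2B$, Proposition 4 applies. ∎

Consequently, the bound of Theorem 3 cannot be replaced by $n^{o(m)}(u+1)^{o(m^2)}$, however $u$ varies with $m$.

## 6 The Dependence on The Bound $u$

We return to $S^u_{m,m}$ and prove a bound that grows with $u$. This section does not use Theorem 2.

### 6.1 A Polytope in Five Dimensions

Let
$$Z_H=\{(s,t,s^2,st,t^2):s,t\in[H]\}.$$
The analogous set in one variable has extension complexity $O(\log H)$ (Bogomolov et al. [4]). For two variables we use the inequalities $(t-as-b)^2\ge0$. Fawzi [8] used the same slack function to rule out second-order cone representations of the $3\times3$ semidefinite cone. Our estimate uses the near-orthogonality of differences of strips, an idea from Roth's work [19] on Heilbronn's triangle problem (see also Cohen et al. [5]).

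**Proposition 5.** *For all sufficiently large $H$, $\operatorname{xc}(Z_H)\ge H^{1/10}$.*

*Proof.* Put
$$L=\lfloor\sqrt H\rfloor,\qquad \Gamma=[L]\times[L^2],\qquad \Omega=\{(a,b)\in\mathbb R^2:0\le a\le L,\ -2L^2\le b\le L^2\}.$$
With $r=\operatorname{xc}(Z_H)+1$, Theorem 1(i) gives nonnegative functions such that
$$
(t-as-b)^2=\sum_{l=1}^rf_l(s,t)\,g_l(a,b)\qquad\text{on }\Gamma\times\Omega .
$$
Discard the terms in which $f_l$ vanishes on $\Gamma$, and scale the others so that $\max_\Gamma f_l=1$. The left side is at most $9L^4$, so $g_l\le9L^4$. Let $F_l=f_l^{1/8}$ on $\Gamma$ and $F_l=0$ elsewhere, and let $G_l=g_l^{1/8}$. Then $0\le F_l\le1$ and $0\le G_l\le2\sqrt L$.

For $(a,b)\in\Omega$ and $s\in[L]$, call $(s,\lceil as+b\rceil)$ a *near* point and $(s,\lceil as+b\rceil+L)$ a *far* point. Let $n_0(a,b)$ and $n_1(a,b)$ count the near and the far points that lie in $\Gamma$. For fixed $a$ and $s$, each of the two points lies in $\Gamma$ for $b$ in an interval of length $L^2$ contained in $[-2L^2,L^2]$. Hence
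$$
\int_\Omega n_0=\int_\Omega n_1=L^4. \tag{3}
$$

At a near point, every $F_lG_l$ is at most $1$. At a far point in $\Gamma$,
$$\sum_lF_lG_l\ge\Big(\sum_lf_lg_l\Big)^{1/8}\ge L^{1/4}.$$
Let $W_l(a,b)$ be the sum of $F_l$ over the far points minus its sum over the near points. Then, at every point of $\Omega$,
$$
L^{1/4}n_1-rn_0\ \le\ \sum_lG_lW_l\ \le\ 2\sqrt L\sum_l|W_l|. \tag{4}
$$

Now fix $l$. Put $\phi_s(\tau)=F_l(s,\lceil\tau\rceil)$ and $\Delta_s(\tau)=\phi_s(\tau+L)-\phi_s(\tau)$, so that $W_l(a,b)=\sum_s\Delta_s(as+b)$. We have $|\Delta_s|\le1$ and $\int_{\mathbb R}|\Delta_s|\le2L^2$. Moreover, for all real $\alpha,\beta$,
$$
\Big|\int_\alpha^\beta\Delta_s\Big|=\Big|\int_\beta^{\beta+L}\phi_s-\int_\alpha^{\alpha+L}\phi_s\Big|\le L. \tag{5}
$$
Extend the range of $b$ to $\mathbb R$, expand the square, and substitute $\tau=as+b$. This gives
$$
\int_\Omega W_l^2\le\sum_{s,s'\in[L]}\int_{\mathbb R}\Delta_s(\tau)\int_0^L\Delta_{s'}\big(\tau+a(s'-s)\big)\,da\,d\tau .
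$$
The inner integral has absolute value at most $L$ when $s=s'$. By (5), it has absolute value at most $L/|s-s'|$ otherwise. Therefore, for large $L$,
$$\int_\Omega W_l^2\le2L^4(3+2\ln L)\le6L^4\ln L.$$
The area of $\Omega$ is $3L^3$, so the Cauchy–Schwarz inequality gives $\int_\Omega|W_l|\le5L^{7/2}\sqrt{\ln L}$.

Integrate the two outer terms of (4) and use (3). We obtain
$$L^{1/4}\le r\big(1+10\sqrt{\ln L}\big).$$
Hence $r\ge H^{1/8-o(1)}$, which proves the claim. ∎

### 6.2 Entrywise Products

Let $k=2^\kappa$ be large, and consider matrix systems of order $k$ with $B^h\ge k$. By a theorem of Behrend [2], there is a set $R\subseteq\{1,\dots,k/4\}$ with
$$|R|\ge k\exp(-C\sqrt{\ln k})$$
in which $a'+a''=2a$ implies $a'=a''=a$. Put $\nu=\lfloor(k|R|/8)^{1/2}\rfloor$. A *block* is a $k\times k$ matrix that vanishes outside $[2\nu]\times[2\nu]$. This property can be imposed by M1.

We extract independent products from one matrix product by means of the triangle system of Ruzsa and Szemerédi [20]. Progression-free sets play a similar role in Coppersmith and Winograd [6].

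**Proposition 6.** *For unknown blocks $X,Y,Z$, there is a matrix system of length $O(\kappa)$ that forces $Z=X\circ Y$. It can be satisfied whenever $k\cdot\max_{ij}X_{ij}\cdot\max_{ij}Y_{ij}<B^h$.*

*Proof.* First, M1 and M3 split a matrix as $X=X'+X''$, where $X'$ and $X''$ vanish on prescribed complementary sets of positions.

Second, any fixed permutation of the $k^2$ entries can be carried out with length $O(\kappa)$. Identify positions with strings of $2\kappa$ bits. By the theorem of Beneš [3], every permutation of these strings is a product of $4\kappa-1$ stages. Each stage exchanges some pairs of strings that differ only in one specified bit, and fixes all other strings. To perform a stage, split $X$ into the moved part $X'$ and the fixed part $X''$. The result of the stage is $\Pi X'+X''$ if the bit belongs to the row index, and $X'\Pi+X''$ otherwise. Here $\Pi$ is the permutation matrix that flips the bit.

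Since $4\nu^2\le(k/2)|R|$, we can assign distinct pairs $(i,a)\in[k/2]\times R$ to the positions of a block. Permute $X$ into $\tilde X$ so that the entry assigned to $(i,a)$ moves to $(i,i+a)$. Permute $Y$ into $\tilde Y$ so that the corresponding entry moves to $(i+a,i+2a)$. Form $\tilde X\tilde Y$, whose entries are less than $B^h$ under the stated hypothesis.

A nonzero term $\tilde X_{ij}\tilde Y_{j,i+2a}$ requires $j-i\in R$ and $i+2a-j\in R$. These two numbers sum to $2a$, so both equal $a$. Hence
$$(\tilde X\tilde Y)_{i,i+2a}=\tilde X_{i,i+a}\,\tilde Y_{i+a,i+2a}.$$
The positions $(i,i+2a)$ are distinct. Permute them back into the block, and split off the other entries. ∎

### 6.3 The Main Lower Bound

**Theorem 6.** *For all $u\ge1$ and $n\ge m\ge m_0$,*
$$\operatorname{xc}(S^u_{m,n})\ \ge\ (u+1)^{m^2\exp(-C\sqrt{\ln m})}.$$

*Proof.* Keep the notation of Section 6.2. Choose a prime $p$ with $\nu^2B^2<p\le2\nu^2B^2$, and put $h=18+13\kappa$. Since $p\le B^{3+2\kappa}$, we have $kp^6\le B^h$. So Proposition 6 applies to all blocks with entries less than $p^3$. We build a matrix system of length $O(\kappa)$ whose solution set $\mathcal Z$ satisfies $Z_H\preceq\mathcal Z$ for $H=B^{\nu^2}$.

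*Constants.* Let $M$ be a given block with entries in $[p]$. Take an unknown block $X$ and form $X\circ X$ by Proposition 6. The function
$$\sum_{i,j}\big((X\circ X)_{ij}-2M_{ij}X_{ij}+M_{ij}^2\big)$$
is affine in the unknowns and nonnegative on $\mathcal Z$. Tightening it fixes $X=M$. We may therefore use a bounded number of such constant blocks. Through $X+X'=M$, they also supply entrywise upper bounds.

*Polynomial multiplication.* Identify a block $F$ with the polynomial $F(\xi,\zeta)=\sum_{i,j} F_{ij}\xi^i\zeta^j$. Let $V$ be the block with $V_{ij}=i^j\bmod p$ for $i,j\in[2\nu]$, where $0^0=1$. Since $2\nu\le p$, this Vandermonde matrix is invertible modulo $p$. Also
$$(VFV^{\mathsf T})_{ij}\equiv F(i,j)\pmod p\qquad(i,j\in[2\nu]).$$

Take unknown blocks $F,G$ that vanish outside $[\nu]\times[\nu]$ and have entries in $[B]$. Take an unknown block $E$ with entries in $[p]$, and two further unknown blocks $K,K'$. Impose
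$$
VEV^{\mathsf T}+pK=(VFV^{\mathsf T})\circ(VGV^{\mathsf T})+pK', \tag{6}
$$
where multiplication by $p$ is a product with a constant diagonal block.

The polynomial $F(\xi,\zeta)G(\xi,\zeta)$ has degree less than $2\nu$ in each variable. Its coefficients are at most $\nu^2u^2<p$. By the invertibility of $V$, equation (6) forces $E$ to be its coefficient matrix.

Conversely, every choice of $F$ and $G$ extends to a solution. The entries of $VFV^{\mathsf T}$ and $VGV^{\mathsf T}$ are at most $\nu^2up^2<p^3$. Those of $VEV^{\mathsf T}$ are at most $4\nu^2p^3<p^4$. Choose $K,K'$ so that at least one of them is zero in each position. Then both sides of (6), and all partial products, have entries less than $p^6$.

*The projection.* Use (6) for the three pairs $(F,F)$, $(F,G)$ and $(G,G)$. Evaluation at $(\xi,\zeta)=(B,B^\nu)$ is a linear function of a block. Applied to $F$, $G$ and the three products, it gives $(s,t,s^2,st,t^2)$. The entries of $F$ and $G$ are the base-$B$ digits of $s$ and $t$, so $(s,t)$ ranges over all of $[H]^2$. Thus $Z_H\preceq\mathcal Z$.

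The system has length and height $O(\kappa)$. By Proposition 2, $Z_H\preceq S^u_{m,n}$ as soon as $m\ge Ck\kappa^2$. Take the largest power of two $k$ with this property. Then $k\ge cm/\ln^2m$, and Behrend's bound gives
$$\nu^2\ge m^2\exp\big(-O(\sqrt{\ln m})\big).$$
Since $H\ge2^{\nu^2}$, Proposition 5 applies for all $m\ge m_0$, with $m_0$ independent of $u$. It yields $\operatorname{xc}(S^u_{m,n})\ge B^{\nu^2/10}$. ∎

**Corollary 2.** *As $m\to\infty$, $\operatorname{xc}(S^u_{m,m})=(u+1)^{m^{2+o(1)}}$, uniformly over $u\ge1$.*

*Proof.* Combine Theorems 3 and 6. ∎

## 7 Concluding Remarks and Future Work

For one row, the formulation of Rahman and Mahajan replaces a list of up to $(u+1)^n$ integer vectors by $O(nu)$ inequalities. For $m$ rows and $m$ patterns, with unit demands and equal bounds, a linear formulation can reduce the exponent of the corresponding list by at most a factor $m^{o(1)}$. For fixed $u$, it can reduce it by at most a constant factor.

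These bounds concern exact descriptions of the hull and large $m$. We have not optimized the constants, and the results say nothing about two or three rows. They also do not cover relaxations designed for a single objective, or the set obtained by adding the knapsack constraints of the trim-loss problem.

It remains open whether $\operatorname{xc}(S^u_{m,m})\ge(u+1)^{cm^2}$ for all $u$. Apart from powers of $\ln m$, the loss in Theorem 6 comes from the density of progression-free sets. We also do not know whether Theorem 6 holds for semidefinite formulations. The inequalities in Proposition 5 are squares, so that extension would need a different final step.

## References

1. E. Balas. Disjunctive programming: properties of the convex hull of feasible points. *Discrete Appl. Math.* 89, 1998.
2. F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proc. Natl. Acad. Sci. USA* 32, 1946.
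3. V. E. Beneš. *Mathematical Theory of Connecting Networks and Telephone Traffic.* Academic Press, 1965.
4. Y. Bogomolov, S. Fiorini, A. Maksimenko, K. Pashkovich. Small extended formulations for cyclic polytopes. arXiv:1401.8138.
5. A. Cohen, C. Pohoata, D. Zakharov. A new upper bound for the Heilbronn triangle problem. arXiv:2305.18253.
6. D. Coppersmith, S. Winograd. Matrix multiplication via arithmetic progressions. *J. Symbolic Comput.* 9, 1990.
7. S. S. Dey, A. Santana, Y. Wang. New SOCP relaxation and branching rule for bipartite bilinear programs. arXiv:1803.09266.
8. H. Fawzi. On representing the positive semidefinite cone using the second-order cone. arXiv:1610.04901.
9. S. Fiorini, T. Rothvoß, H. R. Tiwary. Extended formulations for polygons. *Discrete Comput. Geom.* 48, 2012.
10. R. G. Gallager. Low-density parity-check codes. *IRE Trans. Inform. Theory* 8, 1962.
11. M. Göös, R. Jain, T. Watson. Extension complexity of independent set polytopes. *SIAM J. Comput.* 47, 2018.
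12. J. Gouveia, P. A. Parrilo, R. R. Thomas. Lifts of convex sets and cone factorizations. *Math. Oper. Res.* 38, 2013.
13. X. Gu, S. S. Dey, J.-P. P. Richard. Lifting convex inequalities for bipartite bilinear programs. arXiv:2106.12625.
14. I. Harjunkoski, T. Westerlund, R. Pörn, H. Skrifvars. Different transformations for solving non-convex trim-loss problems by MINLP. *European J. Oper. Res.* 105, 1998.
15. M. Kwan, L. Sauermann, Y. Zhao. Extension complexity of low-dimensional polytopes. arXiv:2006.08836.
16. N. Pelleriti, S. Pokutta. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.
17. S. Pokutta, M. Van Vyve. A note on the extension complexity of the knapsack polytope. *Oper. Res. Lett.* 41, 2013.
18. H. Rahman, A. Mahajan. Facets of a mixed-integer bilinear covering set with bounds on variables. arXiv:1707.06712.
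19. K. F. Roth. On a problem of Heilbronn, II. *Proc. London Math. Soc.* (3) 25, 1972.
20. I. Z. Ruzsa, E. Szemerédi. Triple systems with no six points carrying three triangles. In *Combinatorics (Keszthely, 1976)*, North-Holland, 1978.
21. M. Tawarmalani, J.-P. P. Richard, K. Chung. Strong valid inequalities for orthogonal disjunctions and bilinear covering sets. *Math. Program.* 124, 2010.
22. M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.* 43, 1991.
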